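# The Price of the Last Observation: Minimax Rates for Co-Learning with Operational Data Analytics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Co-learning pools $k$ newsvendor systems, each with $n$ observations, an unknown scale and a common unknown demand family. Its target is the parametric Operational Data Analytics (ODA) solution, which knows the family. We determine how fast this target can be approached. We assume that $n\ge3$ is fixed and that the scales are i.i.d. with a bounded coefficient of variation. We also assume that the ratio of the demand density to a lognormal or generalized gamma reference is bounded above and below and has Sobolev smoothness $s>0$. Against the parametric solution that uses $m$ observations, $2\le m\le n-1$, the minimax regret has exact order $k^{-(4s+1)/(4s+2)}$. The exponent does not depend on $n$ and exceeds $1/2$ however small $s$ is. Against the parametric solution that uses all $n$ observations, the minimax regret still vanishes, but only logarithmically. Its exact order is $(\log k)^{-(n+1)s-1}$ for a lognormal reference. For a generalized gamma reference it is $(\log k)^{-2(n+1)s-2}$, up to a power of $\log\log k$. The last observation thus raises the number of systems required from polynomial to exponential in a power of the inverse regret. These results concern data requirements, and our policies are not claimed to be computationally efficient.

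**Keywords:** Operational Data Analytics; Co-Learning; Data Pooling; Minimax Regret; Small Sample

## 1 Introduction

A few days after launching a product, a retail chain has much data in total and almost none about any single store. Suppose that the stores' demands differ only in scale. If the common distribution family were known, each store could use the parametric ODA solution, which is the best homogeneous ordering rule at every scale. Feng, Li and Shanthikumar (2026), henceforth FLS, propose *co-learning*, in which the data of the other stores take the place of this knowledge.

Their analysis leaves two gaps between co-learning and the parametric solution. The first is speed. Their targeted boosting clusters normalized samples in a space of dimension $n-2$. With the suggested cluster radius, the effective sample size in their Theorem 7 is $k^{1/(n-1)}$, which is below five for a million systems with ten observations each. The second is the target. One observation per system is held out for validation, so the limit is the parametric solution for $n-1$ observations. We ask whether these gaps belong to the method or to the problem.

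For the class of demand families described in the abstract, the first gap belongs to the method. With one observation held out, the minimax regret has order $k^{-(4s+1)/(4s+2)}$ for every $n\ge3$ (Theorem 1). This is faster than $k^{-2s/(2s+1)}$, the classical squared-error rate for estimating an $s$-smooth density from direct observations. As $s$ decreases to zero, the density exponent tends to zero while the decision exponent stays above $1/2$.

The second gap can be closed, but slowly. One policy converges to the parametric solution for all $n$ observations, uniformly over the class, and no policy does so at a polynomial rate (Theorem 2). Reaching regret $\epsilon$ takes $o(\epsilon^{-2})$ systems with one observation held out. Without it, at least $\exp(\epsilon^{-c})$ systems are needed, for some $c>0$.

Section 2 reviews related work, and Section 3 states the problem. Sections 4 and 5 treat the two benchmarks. Section 6 gives a slower rate, with an exponent still free of $n$, for general homogeneous profits and without a reference density. Section 7 concludes. All proofs are in the appendices.

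## 2 Literature Review

Our work connects data pooling in operations with the study of shift-invariant statistics.

### 2.1 Data-Integrated Decisions and Data Pooling

The parametric ODA solution is developed by Liyanage and Shanthikumar (2005), Chu et al. (2008) and Feng and Shanthikumar (2023). It is a decision-making counterpart of Pitman's (1939) estimator. Our model and the validation of profits on a held-out observation come from FLS, who give no lower bounds. Gupta and Kallus (2022) pool many small problems by shrinkage and evaluate aggregate performance.

The closest statistical work is that of Ignatiadis et al. (2023). For mean estimation, they regress a held-out replicate on the remaining ones. They asymptotically attain the risk of an averaged leave-one-out Bayes rule, and they treat the distance to the full-sample rule as the cost of data splitting. Treating our problem as a generic regression would give an exponent that worsens with dimension, as in the feature-based newsvendor rates of Han et al. (2023). To our knowledge, neither of our two minimax rates has been obtained for this problem.

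### 2.2 Repeated Measurements and Shift Invariants

On a logarithmic scale, the data are repeated measurements with an additive effect. Kotlarski (1967) proves identification in this model. Li and Vuong (1998) estimate the latent distributions when the characteristic functions do not vanish, and Capitao-Miniconi et al. (2024) replace that condition by light tails of the effect. We estimate a decision rule and impose no lower bound on characteristic functions.

The law of the differences within a sample is a higher-order autocorrelation of the density (Adler and Konheim 1962, Jaming and Kolountzakis 2003). Signals whose low-order invariants agree underlie the lower bounds of Bandeira et al. (2017) for multi-reference alignment. Our lower bound in Theorem 2 adapts that idea. Bounding a multilinear average by the largest Fourier coefficient of one argument is familiar from additive combinatorics (Gowers 2001). Lemma 3 is a form of the entropy bounds for diagonal operators (Carl 1981). Our validation step is a median-of-means tournament (Lugosi and Mendelson 2020, Lecué and Lerasle 2020).

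## 3 The Problem

Ordering $y$ against demand $x$ earns, per unit of price,
$$\psi(y,x)=\min\{y,x\}-(1-\tau)y,\qquad 0<\tau<1.$$
System $j=1,\dots,k$ records $X_{j:i}=\Theta_jZ_{j:i}$ for $i=1,\dots,n$. The $Z_{j:i}$ are i.i.d. copies of $Z$, and $\log Z$ has density $f$ and distribution function $F$. We do not normalize $\mathsf E[Z]$, since this would only relabel the scales.

Write $\hat h(t)=\int e^{-\mathrm itx}h(x)\,dx$ and $\langle t\rangle=1+|t|$. For $\sigma\ge0$, define a Sobolev norm and a much weaker norm:
$$\|h\|_\sigma^2=\int|\hat h(t)|^2\langle t\rangle^{2\sigma}dt,\qquad [h]_\sigma=\sup_t|\hat h(t)|\langle t\rangle^{-\sigma}.$$
Fix a smooth $\chi\ge0$ supported in $[-1,1]$ whose integer translates $\chi_\nu=\chi(\cdot-\nu)$ sum to one.

**Assumption 1 (Demand Family)** *Fix $s,L>0$, $\lambda>1$, and a reference density $g$ of one of the forms*
$$\text{(LN)}\quad g(x)\propto e^{-\beta x^2},\qquad\qquad\text{(GG)}\quad g(x)\propto\exp(\alpha x-e^{\beta x}),$$
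*with $\alpha,\beta>0$. The density $f$ belongs to the class $\mathcal F$ of densities whose ratio $r=f/g$ satisfies*
$$\lambda^{-1}\le r\le\lambda,\qquad \sup_{\nu\in\mathbb Z}\|\chi_\nu(r-1)\|_s\le L.$$

**Assumption 2 (Scales)** *The $\Theta_j>0$ are i.i.d. and independent of the $Z_{j:i}$. Their law is unknown, with coefficient of variation $\mathsf{Cv}[\Theta]\le c_\Theta$ for a fixed $c_\Theta>0$.*

Case (LN) is the lognormal reference. Case (GG) includes the exponential, gamma and Weibull references. The class is nonparametric, and for $s<1/2$ it contains densities with jumps. We write $G$ for the reference distribution function and $h_f=f/\sqrt g$.

Constants $c,C>0$ may depend on $n$, $\tau$ and the quantities fixed in the assumptions. They never depend on $k$, $f$ or the law of $\Theta$. The symbol $\asymp$ denotes equality up to such constants.

### 3.1 Benchmark: The Parametric ODA Solution

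A focal system has scale $\theta$ and $m$ observations of its own, independent of the $k$ pooled systems. To serve a member of the pool, one trains on the other members.

For $x\in\mathbb R^m$, let $v(x)$ be the average of the coordinates under (LN), and $\beta^{-1}\log\sum_ie^{\beta x_i}$ under (GG). Every $x$ is uniquely $u+v\mathbf 1$ with $u$ in the base set $\mathcal B=\{u:v(u)=0\}$. Let $du$ be Lebesgue measure in the differences $u_i-u_1$, so that $dx=du\,dv$. Substitution gives
$$\prod_{i=1}^mg(u_i+v)=p_U(u)\,p_V(v),\tag{1}$$
where $p_V(v)\propto e^{-m\beta v^2}$ or $p_V(v)\propto\exp(m\alpha v-e^{\beta v})$, and $p_U(u)\le Ce^{-c|u|}$. Throughout, $U$ and $V$ are independent with densities $p_U$ and $p_V$, and $\|a\|_U^2=\mathsf E|a(U)|^2$.

Every order-one homogeneous rule has the form $y_a(X)=e^{v+a(u)}$, where $\log X=u+v\mathbf 1$ and $a:\mathcal B\to[-\infty,\infty)$. Its expected profit is $\theta\,\Pi_f(a)$ with $\Pi_f$ free of $\theta$. The parametric ODA solution $a_f$ maximizes $\Pi_f$, and the regret of $a$ is
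$$R_f(a)=\Pi_f(a_f)-\Pi_f(a).$$
A bound on $R_f$ therefore applies to each individual system, whatever its scale. Define
$$\Lambda_f(u,a)=\mathsf E\Big[e^V\big(F(a+V)-\tau\big)\prod_{i=1}^mr(u_i+V)\Big].$$

**Lemma 1 (Curvature)** *There is a constant $A$ such that, for all $f\in\mathcal F$, $a_f(u)$ is the unique zero of $\Lambda_f(u,\cdot)$ and lies in $[-A,A]$. Clipping a rule to $[-A,A]$ does not increase its regret. For $|a|\le A$,*
$$|\Lambda_f(u,a)|\asymp|a-a_f(u)|,\qquad R_f(a)\asymp\|a-a_f\|_U^2.$$

### 3.2 The Regret of Co-Learning

A co-learning policy maps the $kn$ pooled observations to a homogeneous rule $\hat a$ for $m$ observations. The minimax regret is
$$\mathcal R_k(m,n)=\inf_{\hat a}\ \sup\ \mathsf E[R_f(\hat a)],$$
where the supremum runs over all $f$ and all scale laws allowed by Assumptions 1 and 2. The benchmark of FLS corresponds to $m=n-1$. The case $m=n$ asks for everything that knowledge of $f$ would provide.

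## 4 Co-Learning with a Held-Out Observation

### 4.1 The Data-Integration Model

Our candidate rules are the parametric ODA solutions of finitely many densities. Two facts keep this list short.

**Lemma 2 (Stability)** *For $m\ge2$ and $f,\tilde f\in\mathcal F$, we have $\|a_f-a_{\tilde f}\|_U\le C[h_f-h_{\tilde f}]_s$.*

**Lemma 3 (Entropy)** *Let $\mathcal H$ be a set of functions with $\|\chi_\nu h\|_s\le C_0e^{-2c_0|\nu|}$ for all $\nu$, where $c_0>0$. For $0<\epsilon<1$, it has a subset of size at most $\exp(C\epsilon^{-2/(4s+1)})$ such that each $h\in\mathcal H$ satisfies*
$$[h-\tilde h]_s\le\sum_\nu[\chi_\nu(h-\tilde h)]_s\le C\epsilon$$
*for some $\tilde h$ in the subset. Here $C$ may depend on $C_0$ and $c_0$. The set $\{h_f:f\in\mathcal F\}$ satisfies the hypothesis.*

The reason for Lemma 2 is that the unknown scale averages out any isolated fast oscillation of the density. An oscillation affects the order only when it meets another one. Hence only the large Fourier coefficients matter, and Lemma 3 says that these are few.

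### 4.2 Validation and the Minimax Rate

Let $m\le n-1$ and $\epsilon=k^{-(4s+1)/(8s+4)}$. Let $\mathcal A$ consist of the solutions $a_f$ for the subset given by Lemma 3. Form $N=\lceil8\log(k|\mathcal A|^2)\rceil$ disjoint blocks of $\lfloor k/N\rfloor$ systems. Let $\hat\phi_b(a)$ be the average of $\psi(y_a(X_{j:1},\dots,X_{j:m}),X_{j:n})$ over block $b$. The policy is
$$\hat a\in\arg\min_{a\in\mathcal A}\max_{\tilde a\in\mathcal A}\hat d(a,\tilde a),\qquad \hat d(a,\tilde a)=\operatorname*{median}_b\{\hat\phi_b(\tilde a)-\hat\phi_b(a)\}.\tag{2}$$

**Theorem 1 (Held-Out Benchmark)** *Under Assumptions 1 and 2, if $2\le m\le n-1$, then for all large $k$,*
$$\mathcal R_k(m,n)\asymp k^{-\frac{4s+1}{4s+2}}.$$
*Policy (2) attains this rate. The lower bound holds for a single scale law, even if that law is known.*

The rule being learned has $m-1$ free arguments, but $m$ and $n$ affect only the constants. Holding out more than one observation does not improve the exponent as long as $m\ge2$.

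FLS ask how similarity should be measured when the families are not identical. The weak norm gives one sufficient measure.

**Corollary 1 (Dissimilar Families)** *Let $2\le m\le n-1$. Suppose that system $j$ has its own density $f_j\in\mathcal F$, that the pairs $(\Theta_j,f_j)$ are i.i.d., and that $\mathsf{Cv}[\Theta]\le c_\Theta$. For every focal $f\in\mathcal F$ and all large $k$, policy (2) satisfies*
$$\mathsf E[R_f(\hat a)]\le C\big(k^{-\frac{4s+1}{4s+2}}+\Delta^2\big),\qquad \Delta^2=\frac{\mathsf E\big[\Theta_1[h_{f_1}-h_f]_s^2\big]}{\mathsf E[\Theta_1]}.$$

## 5 Co-Learning with All Observations

When $m=n$, the profit depends on $n+1$ demands, and no system supplies that many. Held-out validation is impossible. We instead fit a density to the pooled data and use its parametric solution (Appendix C.2).

**Theorem 2 (Full-Sample Benchmark)** *Under Assumptions 1 and 2, let $n\ge3$ and let $k$ be large.*

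*i) Under (LN),* $\ \mathcal R_k(n,n)\asymp(\log k)^{-(n+1)s-1}$.

*ii) Under (GG),*
$$c\,(\log k)^{-2(n+1)s-2}\le\mathcal R_k(n,n)\le C\Big(\frac{\log k}{\log\log k}\Big)^{-2(n+1)s-2}.$$

*The lower bounds hold even if the scales have a known lognormal law.*

To see the obstruction, perturb the reference by two oscillations with frequencies $M$ and $nM$. Up to exponentially small terms, their relative phase appears only in combinations of frequencies that sum to zero. The shortest combination that carries the phase is $nM-M-\dots-M$, which has $n+1$ terms. The phase is thus almost invisible in samples of size $n$, yet it moves the optimal order.

The upper bound shows that this is essentially the only obstruction. A product of $n+1$ Fourier coefficients whose frequencies sum to zero can be recovered accurately as soon as one frequency is moderate.

The two theorems use different benchmarks, so they do not recommend discarding data. They say that the value of the first $n-1$ observations can be learned quickly, while the full value of the last one cannot.

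## 6 General Profit Functions

An exponent free of $n$ does not require the newsvendor profit or a reference density. Let $\psi$ be measurable and bounded on bounded sets, with $\psi(b^\iota y,bx)=b^\kappa\psi(y,x)$ for all $b>0$, where $\iota,\kappa\ge0$. Let $\hat\mu_x$ denote the sample average. Let $\mathcal Y$ be the measurable order-$\iota$ homogeneous rules for $m\le n-1$ observations with $0\le y(x)\le\bar y\,\hat\mu_x^\iota$, for a fixed $\bar y$.

**Theorem 3 (General Profits)** *Suppose that the scales are i.i.d. and independent of the $Z_{j:i}$, with $\mathsf{Cv}[\Theta^\kappa]\le c_\Theta$. Suppose also that*
$$\|\chi_\nu f\|_s\le Le^{-c_0|\nu|}(1+e^{2\kappa\nu})^{-1}\quad\text{for all }\nu,$$
*for known $s,L,c_0>0$. Then, for all large $k$, some policy has expected profit within $C\theta^\kappa k^{-(4s+1)/(8s+4)}$ of the supremum over $\mathcal Y$, uniformly over such models.*

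The exponent exceeds $1/4$, and no concavity is needed. We do not prove a matching lower bound in this generality.

## 7 Concluding Remarks

For the newsvendor class of Assumptions 1 and 2, pooling can replace knowledge of the demand family. It does so at a fast polynomial rate with one observation held out, and at a logarithmic rate otherwise.

Several questions remain. Our constants grow with $n$, and our policies use the parameters of the class. Policy (2) searches up to $\exp(Ck^{1/(4s+2)})$ candidates, and we do not know whether its rate can be attained in polynomial time. The power of $\log\log k$ in Theorem 2(ii) is also unresolved.

## Appendix A: Proofs of the Lemmas

Let $\bar\chi$ be smooth and even, with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $\bar\chi_\nu=\bar\chi(\cdot-\nu)$. We use the following facts repeatedly.

- Since $\langle t+t'\rangle\le\langle t\rangle\langle t'\rangle$, multiplication by $\phi$ has norm at most $\int|\hat\phi(t)|\langle t\rangle^\sigma dt$ for both $\|\cdot\|_\sigma$ and $[\cdot]_\sigma$.
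- Every positive power of $g$ or $p_V$ decays exponentially with all its derivatives, also after multiplication by $e^{bx}$ with $b\ge0$. In particular, $\gamma(v)=e^v\sqrt{p_V(v)}$ is a Schwartz function.
- Consequently $\|\chi_\nu h_f\|_s=\|(\chi_\nu r)(\bar\chi_\nu\sqrt g)\|_s\le Ce^{-c|\nu|}$ on $\mathcal F$. In the same way, $h_f$, $f$, $e^xf$ and $g^{1/4}r$ are bounded in $\|\cdot\|_s$.

Put $\bar g(a)=\mathsf E[e^Vg(a+V)]$, which is positive and continuous.

**Proof of Lemma 1.** By (1), the derivative of the profit at base point $u$ with respect to $a$ is $-p_U(u)e^a\Lambda_f(u,a)$. The derivative of $\Lambda_f(u,\cdot)$ is within a factor $\lambda^{m+1}$ of $\bar g$. Moreover,
$$\Lambda_f(u,a)\le\lambda^{m+1}\mathsf E[e^VG(a+V)]-\tau\lambda^{-m}\mathsf E[e^V],$$
which is negative for $a\le-A$ if $A$ is large. The analogous bound with $1-G$ makes $\Lambda_f$ positive for $a\ge A$. All claims now follow from
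$$R_f(a)=\mathsf E\int_{a_f(U)}^{a(U)}e^b\Lambda_f(U,b)\,db.\qquad\square$$

Define the multilinear form
$$\mathcal T[w;r_1,\dots,r_m](u)=\mathsf E\Big[w(V)\prod_ir_i(u_i+V)\Big].$$

**Lemma 4 (Multilinear Bounds)** *Let $h_i=r_i\sqrt g\in L^2$. Let $w$ range over a family with $w\sqrt{p_V}\in L^2$ and $|\widehat{w\sqrt{p_V}}|\le\Omega$. For each $\sigma\ge0$, the quantity $\big\|\sup_w|\mathcal T[w;r_1,\dots,r_m]|\big\|_U$ is at most each of*
$$\text{(a)}\ \ C\|\langle\cdot\rangle^\sigma\Omega\|_{L^1}\,[h_1]_\sigma\prod_{i\ge2}\|h_i\|_\sigma,\qquad\qquad\text{(b)}\ \ C\|\langle\cdot\rangle^{-\sigma}\Omega\|_{L^2}\prod_i\|h_i\|_\sigma.$$
*By symmetry, any index may play the role of the first.*

**Proof.** Let $H(u,v)=\prod_ih_i(u_i+v)$, and let $\hat H(u,\omega)$ be its transform in $v$. By (1) and Parseval's identity,
$$\sqrt{p_U(u)}\,|\mathcal T(u)|=\Big|\int w\sqrt{p_V}\,H(u,v)\,dv\Big|\le\int\Omega(\omega)|\hat H(u,\omega)|\,d\omega.$$
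Put $d_i=u_i-u_1$. The function $h_1(x)\prod_{i\ge2}h_i(x+d_i)$ of $(x,d)$ has transform $\hat h_1(\omega-\sum_{i\ge2}t_i)\prod_{i\ge2}\hat h_i(t_i)$. Hence, for almost every $\omega$,
$$\int|\hat H(u,\omega)|^2du=(2\pi)^{1-m}\rho(\omega),\qquad\rho=|\hat h_1|^2*\dots*|\hat h_m|^2.$$
Minkowski's inequality bounds the quantity of interest by $C\int\Omega\sqrt\rho$. Part (a) follows from $\rho(\omega)\le\langle\omega\rangle^{2\sigma}[h_1]_\sigma^2\prod_{i\ge2}\|h_i\|_\sigma^2$. Part (b) follows from Cauchy–Schwarz and $\int\langle\omega\rangle^{2\sigma}\rho\le\prod_i\|h_i\|_\sigma^2$. $\square$

**Proof of Lemma 2.** Let $\epsilon=[h_f-h_{\tilde f}]_s$. By Lemma 1, $|a_f-a_{\tilde f}|\le C\sup_{|a|\le A}|\Lambda_f-\Lambda_{\tilde f}|$. Telescoping gives
$$\Lambda_f-\Lambda_{\tilde f}=\mathcal T[e^v(F-\tilde F)(a+v);\tilde r,\dots,\tilde r]+\sum_{i=1}^m\mathcal T[e^v(F(a+v)-\tau);r,\dots,r,r-\tilde r,\tilde r,\dots,\tilde r].$$

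Consider the first term. Since $f-\tilde f=\sqrt g\,(h_f-h_{\tilde f})$, the transform of $f-\tilde f$ and its derivative are at most $C\epsilon\langle t\rangle^s$. The transform vanishes at zero. Dividing by $\mathrm it$ gives $|\widehat{F-\tilde F}(t)|\le C\epsilon\langle t\rangle^{s-1}$. We may thus take $\Omega=|\hat\gamma|*|\widehat{F-\tilde F}|\le C\epsilon\langle\cdot\rangle^{s-1}$. Lemma 4(b) with $\sigma=s$ gives the bound $C\epsilon$.

For the other terms, take
$$\Omega=\sup_{|a|\le A}\big|\widehat{\gamma\,(G(a+\cdot)-\tau)}\big|+|\hat\gamma|*|\widehat{F-G}|.$$
The first summand decays rapidly. Cauchy–Schwarz on $|t|\ge1$ gives $\|\langle\cdot\rangle^s\widehat{F-G}\|_{L^1}\le C+C\|f-g\|_s\le C$. Lemma 4(a) with $\sigma=s$ gives the bound $C\epsilon$. $\square$

**Proof of Lemma 3.** The last claim was checked above. Write $h_\nu=\chi_\nu h$. The identity $h_\nu=\bar\chi_\nu h_\nu$ and the Fourier series $h_\nu=(2\pi)^{-1}\bar\chi_\nu\sum_l\hat h_\nu(l)e^{\mathrm ilx}$ give, respectively,
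$$\sum_{l\in\mathbb Z}\langle l\rangle^{2s}|\hat h_\nu(l)|^2\le C\|h_\nu\|_s^2,\qquad[h_\nu]_s\le C\sup_{l\in\mathbb Z}\langle l\rangle^{-s}|\hat h_\nu(l)|.$$
Put $x_{\nu l}=e^{c_0|\nu|}\langle l\rangle^{-s}\hat h_\nu(l)$ and $w_{\nu l}=e^{c_0|\nu|}\langle l\rangle^{4s}$. Then $\sum w_{\nu l}|x_{\nu l}|^2\le C$.

Round the real and imaginary parts of each $x_{\nu l}$ toward zero to a multiple of $\epsilon$. Two functions with the same rounded array satisfy $\sum_\nu[h_\nu-\tilde h_\nu]_s\le C\epsilon$. It therefore suffices to keep one function per array and to count the arrays.

Let $\vartheta(y)=\log\sum_{z\in\mathbb Z}e^{-yz^2}$. This function is decreasing, is $O(\log(1/y))$ near zero, and decays exponentially. Hence
$$\sum_l\vartheta(y\langle l\rangle^{4s})\le2\int_0^\infty\vartheta(yx^{4s})\,dx=Cy^{-1/(4s)}.$$
For any $\mu>0$, the exponential Markov inequality bounds the logarithm of the number of arrays by
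$$C\mu\epsilon^{-2}+2\sum_{\nu,l}\vartheta(\mu w_{\nu l})\le C\mu\epsilon^{-2}+C\mu^{-1/(4s)}.$$
Take $\mu=\epsilon^{8s/(4s+1)}$. $\square$

## Appendix B: Proofs of Theorem 1 and Corollary 1

### B.1 The Upper Bound

We prove Corollary 1, whose case $\Delta=0$ is the upper bound of Theorem 1. Put $\bar R(a)=\mathsf E[\Theta_1R_{f_1}(a)]/\mathsf E[\Theta_1]$. For $a,\tilde a\in\mathcal A$, Lemmas 1 and 2 give
$$\|a-\tilde a\|_U^2\le C(\bar R(a)+\bar R(\tilde a)),\qquad\bar R(a)\le C(R_f(a)+\Delta^2),\qquad R_f(a)\le C(\bar R(a)+\Delta^2).$$
By Lemmas 1–3, some $a_0\in\mathcal A$ has $R_f(a_0)\le C\epsilon^2$. Also $N/k\le C\epsilon^2$.

For one system, the validation profit of $\tilde a$ minus that of $a$ has mean $\mathsf E[\Theta](\bar R(a)-\bar R(\tilde a))$. Since $\psi$ is 1-Lipschitz in $y$, its second moment is at most
$$\lambda^m\,\mathsf E[\Theta^2]\,\mathsf E[e^{2V}]\,\|e^a-e^{\tilde a}\|_U^2\le C\,\mathsf E[\Theta]^2\|a-\tilde a\|_U^2.$$
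Each block average is within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, the median is within that distance with probability at least $1-e^{-N/8}$. Thus, with probability at least $1-1/k$, all pairs satisfy
$$\Big|\frac{\hat d(a,\tilde a)}{\mathsf E[\Theta]}-\bar R(a)+\bar R(\tilde a)\Big|\le C\epsilon\|a-\tilde a\|_U\le\tfrac12\big(\bar R(a)+\bar R(\tilde a)\big)+C\epsilon^2.$$
On this event, the definition of $\hat a$ yields
$$\tfrac12\bar R(\hat a)-\tfrac32\bar R(a_0)-C\epsilon^2\le\frac{\hat d(\hat a,a_0)}{\mathsf E[\Theta]}\le\max_{\tilde a}\frac{\hat d(a_0,\tilde a)}{\mathsf E[\Theta]}\le\tfrac32\bar R(a_0)+C\epsilon^2.$$
Hence $R_f(\hat a)\le C(\epsilon^2+\Delta^2)$. Off this event the regret is bounded by a constant. $\square$

### B.2 The Lower Bound

*Step 1: the alternatives.* The solution $a_g$ is constant. The function $w(v)=e^v(G(a_g+v)-\tau)$ has $\mathsf E[w(V)]=0$ and is positive for large $v$. Let $u^0$ be the base point with equal coordinates. Choose a smooth, compactly supported $b\ge0$, located so far to the right that
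$$\Psi_0=\mathsf E[w(V)\,b(u^0_1+V)^2]>0.$$

We will fix a large constant $B\ge1$ and then a small constant $\eta_0$. Put $K=\lceil k^{1/(4s+2)}\rceil$ and $\eta=\eta_0K^{-s-1/2}$. For $S\subset\{K+1,\dots,2K\}$, define
$$f_S=g(1+\delta),\qquad\delta(x)=\eta\,b(x)\sum_{|l|\in S}c_le^{\mathrm iBlx},\qquad|c_l|=1,\quad c_{-l}=\bar c_l.$$
Choose the argument of $c_l$ so that $\operatorname{Re}\big(c_l\int gb\,e^{\mathrm iBlx}dx\big)=0$. Then $f_S$ integrates to one, and the sign of each $c_l$, $l\in S$, is still free.

With random signs, the trigonometric sum has supremum at most $C\sqrt{K\log K}$ with positive probability. This is the bound of Salem and Zygmund (1954), obtained from Hoeffding's inequality on a grid. Fix such signs. Then $\sup|\delta|\to0$, uniformly in $S$.

For any fixed smooth $\phi$, we have $|\widehat{\phi\delta}(t)|\le\eta\sum_{K<|l|\le2K}|\widehat{\phi b}(t-Bl)|$. Hence, for each $\sigma\ge0$,
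$$[\phi\delta]_\sigma\le C\eta K^{-\sigma},\qquad\|\phi\delta\|_\sigma\le C\eta K^{\sigma+1/2},\qquad\|F_S-G\|_{L^2}\le C\eta K^{-1/2}.\tag{3}$$
For the last bound, write $\widehat{F_S-G}=\widehat{g\delta}/(\mathrm it)$. On $|t|\le K/2$, the numerator and its derivative are $O(\eta K^{-2})$. On $|t|>K/2$, use the second bound with $\sigma=0$. The constants in (3) may depend on $B$ but not on $\eta_0$. In particular, $f_S\in\mathcal F$ for small $\eta_0$ and large $k$.

*Step 2: the data are close.* Let $\pi_0(\mu)\propto(1+\mu^2)^{-1}(1+e^\mu)^{-3}$. Give $\log\Theta$ a density $\pi$ that mixes a narrow, smooth, compactly supported density with a small positive multiple of $\pi_0$. This can be done with $\mathsf{Cv}[\Theta]\le c_\Theta$. We have $\pi\ge c\pi_0$, $|\pi^{(j)}|\le C_j\pi_0$, and
$$\pi_0(y-v)\le C(1+v^2)(1+e^{3v})\pi_0(y).$$

In this step, use (1) in dimension $n$, and write the log-data of one system as $u+y\mathbf 1$. The likelihood ratio of $f_S$ to $g$ is $\mathcal T[w_y;r,\dots,r](u)$, where $w_y(v)=\pi(y-v)/\mathsf E[\pi(y-V)]$. The bounds on $\pi$ show that $w_y\sqrt{p_V}$ is Schwartz, uniformly in $y$.

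Under $g$, the coordinates $u$ and $y$ are independent, and $\mathcal T[w_y;1,\dots,1]=1$. Telescoping and Lemma 4(a) bound the $\chi^2$-divergence for one system by $C[\sqrt g\,\delta]_s^2\le C\eta^2K^{-2s}$. The Kullback–Leibler divergence for $k$ systems is therefore at most
$$C\eta_0^2\,kK^{-4s-1}\le C\eta_0^2K.\tag{4}$$

*Step 3: expansion of the solutions.* Put $\xi=\eta^2\sqrt K$ and $w_S(v)=e^v(F_S-G)(a_g+v)$. Expand
$$\Lambda_{f_S}(u,a_g)=\mathcal T[w+w_S;1+\delta,\dots,1+\delta](u)$$
by the number of factors $\delta$. Using (3), the terms are bounded in $\|\cdot\|_U$ as follows.

- With $w$ and no $\delta$, the term is zero.
- With $w$ and one $\delta$, Lemma 4(a) with $\sigma=s+1$ gives $C\eta K^{-s-1}=o(\xi)$.
- With $w$ and two factors $\delta$, Lemma 4(a) with $\sigma=0$ gives $C\xi$. With three or more, it gives $C\xi\eta\sqrt K=o(\xi)$.
- With $w_S$ and at least one $\delta$, Lemma 4(b) with $\sigma=0$ gives $C\eta^2=o(\xi)$.
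- With $w_S$ and no $\delta$, the term is $\int\phi\delta$ for the smooth function $\phi(x)=g(x)\mathsf E[e^V1\{V\ge x-a_g\}]$. It is $O(\eta K^{-s-1})=o(\xi)$.

Since $\sup|\delta|\to0$, we have $a_{f_S}\to a_g$ and $\partial_a\Lambda_{f_S}/\bar g\to1$ uniformly. Therefore, in $\|\cdot\|_U$ and uniformly in $S$,
$$a_{f_S}-a_g=-\frac{Q_S}{\bar g(a_g)}+o(\xi),\qquad Q_S(u)=\sum_{i<j}\mathsf E[w(V)\delta(u_i+V)\delta(u_j+V)].\tag{5}$$

*Step 4: the solutions are separated.* Set $c_l=0$ for $|l|\notin S$, and define
$$\Psi_{ijd}(u)=\mathsf E[w(V)b(u_i+V)b(u_j+V)e^{\mathrm iBdV}].$$
Then
$$Q_S(u)=\eta^2\sum_{i<j}\sum_{d\in\mathbb Z}\Psi_{ijd}(u)\,e^{\mathrm iBdu_j}\sum_lc_lc_{d-l}\,e^{\mathrm iBl(u_i-u_j)}.$$
Give the cube $\{u\in\mathcal B:\max_i|u_i-u_1|\le\pi/B\}$ its uniform probability measure. On this cube, the functions $e^{\mathrm iBl(u_i-u_j)}$ with $i<j$ and $l\ne0$ are orthonormal. There we also have $\Psi_{ij0}=\Psi_0+O(1/B)$, and two integrations by parts give $|\Psi_{ijd}|\le C(Bd)^{-2}$ for $d\ne0$. These constants do not depend on $B$. Hence, in $L^2$ of the cube,
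$$Q_S=\eta^2\Psi_0\sum_{i<j}\sum_{|l|\in S}e^{\mathrm iBl(u_i-u_j)}+O(\xi/B).$$
If $|S\triangle S'|\ge K/8$, the leading terms differ in norm by at least $\Psi_0\xi/2$. Fix $B$ so large that the errors total at most half of this. Since $p_U$ is bounded below on the cube, (5) gives $\|a_{f_S}-a_{f_{S'}}\|_U\ge c\xi$.

The Varshamov–Gilbert bound supplies at least $2^{K/8}$ sets with pairwise $|S\triangle S'|\ge K/8$. By Fano's inequality, a test among $N'$ laws, each within Kullback–Leibler divergence $I$ of a common law, has average error probability at least $1-(I+\log2)/\log N'$ (see Tsybakov 2009, Chapter 2, for both results). By (4), this is at least $1/2$ for small $\eta_0$ and large $k$.

Clip the output of any policy and select the nearest $a_{f_S}$. Lemma 1 then shows that the policy's worst-case expected regret is at least $c\xi^2\asymp K^{-4s-1}$. $\square$

## Appendix C: Proof of Theorem 2

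Throughout this appendix, $m=n$.

### C.1 The Lower Bound

Let $\log\Theta$ have a centered normal density $\pi$ with small variance. Put $e(M)=e^{-cM^2}$ under (LN) and $e(M)=e^{-cM}$ under (GG). For $|\omega|\ge M$,
$$|\hat g(\omega)|+\int\Big|\int\pi(y-v)p_V(v)e^{\mathrm i\omega v}dv\Big|\,dy\le Ce(M).\tag{6}$$
Under (LN), this is a Gaussian integral. Under (GG), shift the contour by $\pm\mathrm i/\beta$, along which $g$ and $p_V$ remain integrable and $|\pi|$ grows by a constant factor. Take $M=C_1\sqrt{\log k}$ under (LN) and $M=C_1\log k$ under (GG), with $C_1$ so large that $ke(M)\to0$.

Let $\eta=\eta_0M^{-s}$. For $\vartheta\in\{0,\pi/2,\pi\}$, define
$$f_\vartheta(x)\propto g(x)\{1+2\eta\cos(Mx)+2\eta\cos(nMx+\vartheta)\}.$$
The normalizing constant is $1+O(e(M))$. For small $\eta_0$ and large $k$, all three densities belong to $\mathcal F$. Write the expression in braces as $\sum_jc_je^{\mathrm ijMx}$ over $j\in\{0,\pm1,\pm n\}$.

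Call a tuple of such indices *resonant* if its entries sum to zero. A product of the corresponding coefficients depends on $\vartheta$ only if $n$ and $-n$ occur unequally often. A resonant tuple with this property needs at least $n$ entries equal to $\pm1$, besides an entry $\pm n$. So there is none of length $n$. Those of length $n+1$ are the permutations of $\pm(n,-1,\dots,-1)$.

*The data are close.* The log-data $u+y\mathbf 1$ of one system have density
$$p_U(u)\int\pi(y-v)p_V(v)\prod_ir(u_i+v)\,dv.$$
Expand the product over tuples of length $n$. Apart from the normalization, the resonant terms do not depend on $\vartheta$. The others have $L^1$ norm $O(e(M))$ by (6). The laws of the pooled data are therefore within $Cke(M)\to0$ of one another in total variation.

*The solutions are separated.* Integration by parts gives, for every $J$ and uniformly in $x$,
$$\int_{-\infty}^xg(z)e^{\mathrm i\omega z}dz=e^{\mathrm i\omega x}\sum_{l<J}\frac{(-1)^lg^{(l)}(x)}{(\mathrm i\omega)^{l+1}}+O(|\omega|^{-J}).$$
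Substitute this into $F_\vartheta$, and expand $\Lambda_{f_\vartheta}(u,a)$ over tuples $(j_0,\dots,j_n)$, where $j_0$ comes from $F_\vartheta$. A nonresonant term is a Fourier coefficient of a Schwartz function of $v$ at a frequency of modulus at least $M$. It is $O(M^{-J})$ for every $J$, uniformly in $u$ and $|a|\le A$.

Put $z_0=e^{\mathrm iMa}$ and $z_i=e^{\mathrm iMu_i}$. Collecting the resonant terms that depend on $\vartheta$ gives
$$\Lambda_{f_\vartheta}-\Lambda_{f_0}=2\operatorname{Re}\{(e^{\mathrm i\vartheta}-1)H\}+O(\eta^{n+1}M^{-2}),$$
$$H(u,a)=\frac{\eta^{n+1}\bar g(a)}{\mathrm iM}\;\overline{z_0z_1\cdots z_n}\;\Big(\frac{z_0^{n+1}}n-\sum_{l=1}^nz_l^{n+1}\Big).$$
By (1), $U_i-U_j$ is distributed as the difference of two independent draws from $g$. Hence
$$\Big\|\sum_{l=1}^nz_l^{n+1}\Big\|_U^2=n+n(n-1)|\hat g((n+1)M)|^2\ge n.$$
As $\sqrt n>1/n$, it follows that $\|H(\cdot,a_{f_0}(\cdot))\|_U\ge c\eta^{n+1}/M$.

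The real parts of $(\mathrm i-1)H$ and $-2H$ together control $|H|$, and $\Lambda_{f_0}$ vanishes at $a_{f_0}$. By Lemma 1, some $\vartheta\in\{\pi/2,\pi\}$ therefore satisfies
$$\|a_{f_\vartheta}-a_{f_0}\|_U\ge c\eta^{n+1}/M.$$
Any test between $f_0$ and $f_\vartheta$ has error probabilities summing to $1-o(1)$. By Lemma 1, every policy has expected regret at least $cM^{-2(n+1)s-2}$ under one of the two. $\square$

### C.2 The Upper Bound

The first ingredient says that two analytic functions cannot have a tiny product merely by being small in different places.

**Lemma 5 (Small Products)** *Fix $y_0>0$ and let $M\ge\max\{1,2y_0\}$. Let $A_1,A_2$ be analytic near the strip $-y_0\le\operatorname{Im}z\le M$ and bounded by one on it. If $|A_1A_2|\le\epsilon\le1$ on $[-2M,2M]$, then*
$$|A_1(x_1)A_2(x_2)|\le\epsilon^{c/M}\quad\text{for all }x_1,x_2\in[-2M,2M],$$
*where $c>0$ depends only on $y_0$.*

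**Proof.** In a strip of width $W$, consider a point at distance $d$ from one boundary line. Its harmonic measure on that line has density
$$\frac{\sin(\pi d/W)}{2W\{\cosh(\pi x/W)-\cos(\pi d/W)\}}$$
at horizontal displacement $x$. For the strip $-y_0<\operatorname{Im}z<M/2$, a real point and the top line, this density is at least $c/M^2$ when $|x|\le4M$. Since $\log|A_i|$ is subharmonic and nonpositive,
$$\log|A_i(x_i)|\le\frac c{M^2}\int_{-2M}^{2M}\log|A_i(x+\mathrm iM/2)|\,dx.$$
In the strip $0<\operatorname{Im}z<M$, the interval $[-2M,2M]$ has harmonic measure at least $c$ from every point of this integration path. Thus $\log|A_1A_2|\le c\log\epsilon$ along the path. Add the two inequalities. $\square$

*Step 1: the policy.* Let $q=e^xf/\mathsf E_f[Z]$, which is a density, and let $\varphi=\hat f$. For $t\in\mathbb R^n$ with zero sum,
$$\mathsf E[e^{-\mathrm it\cdot\log X_j}]=\prod_i\varphi(t_i),\qquad\frac{\mathsf E[X_{j:1}e^{-\mathrm it\cdot\log X_j}]}{\mathsf E[X_{j:1}]}=\hat q(t_1)\prod_{i\ge2}\varphi(t_i).\tag{7}$$
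Call these products *observable*. Padding with zeros shows that a product of at most $n$ factors is observable if its arguments sum to zero and at most one factor is $\hat q$.

Put $\epsilon=k^{-1/(4n)}$. Estimate (7) by sample averages at the zero-sum points of $\epsilon\mathbb Z^n$ with $\max|t_i|\le2/\epsilon$. There are at most $C\epsilon^{-2(n-1)}$ such points. By Chebyshev's inequality, all errors are at most $C\epsilon$, except with probability $C\epsilon^{-2n}/k=Ck^{-1/2}$.

Fix a finite subset of $\mathcal F$ that is an $\epsilon$-net for the values of (7) on this grid. Select its member $\tilde f$ closest to the estimates in maximum norm, and output $a_{\tilde f}$. Tildes denote the quantities of $\tilde f$.

The exceptional event contributes $O(k^{-1/2})$ to the expected regret, and we work outside it. The products in (7) are uniformly Lipschitz. So the observable products of $f$ and $\tilde f$ differ by at most $C\epsilon$ whenever all arguments have modulus at most $1/\epsilon$.

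*Step 2: products of $n+1$ factors.* Let $\varphi_1=\hat q$ and $\varphi_i=\varphi$ for $i\ne1$. For $t=(t_0,\dots,t_n)$ with zero sum, put
$$\Phi(t)=\prod_{i=0}^n\varphi_i(t_i),\qquad\mathcal E=\Phi-\tilde\Phi.$$
Under (LN), let $M=c_1\sqrt{\log k}$ and $\ell=M$. Under (GG), let $M=c_1\log k/\log\log k$ and $\ell=\log M$. We claim that for any $J$, a small enough $c_1>0$ ensures
$$|\mathcal E(t)|\le CM^{-J}\quad\text{whenever }\min_i|t_i|\le2M\text{ and }\max_i|t_i|\le1/(8\epsilon).\tag{8}$$

Suppose $|t_i|\le2M$. Since $n\ge3$, we can choose distinct indices $j,l\notin\{i,1\}$. For every zero-sum $t$,
$$\Phi(t)\,|\varphi(t_i+t_j)|^2=\Big[\varphi_i(t_i)\varphi(t_j)\varphi(-t_i-t_j)\Big]\Big[\varphi(t_i+t_j)\prod_{o\ne i,j}\varphi_o(t_o)\Big].$$
Both brackets and $|\varphi|^2$ are observable. Hence
$$|\mathcal E(t)|\,|\varphi(t_i+t_j)|^2\le C\epsilon\quad\text{when }\max_o|t_o|\le1/(2\epsilon).\tag{9}$$

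Let $t(z)$ be obtained from $t$ by adding $z$ to $t_i$ and subtracting it from $t_l$. Then $\Phi(t(z))=P(z)\varphi(t_l-z)$, where $P(z)=\varphi_i(t_i+z)\prod_{o\ne i,l}\varphi_o(t_o)$. Define
$$A_1(z)=P(z)\tilde\varphi(z-t_l)-\tilde P(z)\varphi(z-t_l),\qquad A_2(z)=\varphi(t_i+t_j+z).$$
For real $|z|\le2M$, expanding the squares gives
$$|A_1(z)|^2-|\mathcal E(t(z))|^2=\big(|P(z)|^2-|\tilde P(z)|^2\big)\big(|\tilde\varphi(t_l-z)|^2-|\varphi(t_l-z)|^2\big)=O(\epsilon).$$
With (9), this yields $|A_1A_2|\le C\sqrt\epsilon$ on $[-2M,2M]$. It also yields $|\mathcal E(t)|\le|A_1(0)|+C\sqrt\epsilon$. In addition,
$$|\mathcal E(t)|\le|\varphi(t_j)|+|\tilde\varphi(t_j)|\le2|A_2(-t_i)|+C\sqrt\epsilon.$$
Therefore $|\mathcal E(t)|^2\le2|A_1(0)A_2(-t_i)|+C\sqrt\epsilon$.

Choose $y_0>0$ with $\int e^{-2y_0x}g(x)\,dx<\infty$. For $-y_0\le y\le M$, the functions $\varphi_o$ and $\tilde\varphi_o$ are analytic at $x+\mathrm iy$, with modulus at most
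$$C\int(1+e^b)e^{yb}g(b)\,db\le Ce^{C\ell\max\{y,0\}}.$$
After multiplication by $e^{\mathrm iC'\ell z-C''\ell}$ with suitable constants, $A_1$ and $A_2$ are thus bounded by one on the strip. Lemma 5 gives
$$|\mathcal E(t)|^2\le e^{C\ell}\epsilon^{c/M}+C\sqrt\epsilon.$$
For $c_1\le1$ and large $k$, we have $\log(1/\epsilon)/M\ge\ell/(4nc_1)$ and $\ell\ge\log M$. This proves (8).

*Step 3: separating the high frequencies.* Define
$$D(b,u)=\int f(b+v)\,q(u_1+v)\prod_{i=2}^nf(u_i+v)\,dv.$$
As a function of the differences $b-u_1$ and $u_i-u_1$, its Fourier transform is $\Phi$. Put $I_a(b)=(1\{b\le a\}-\tau)1\{|b|\le M\}$. Since $\int_{|b|>M}\bar g\le Ce^{-cM}$, we have, uniformly in $u$ and $|a|\le A$,
$$\frac{\Lambda_f(u,a)}{\mathsf E_f[Z]}=\frac{e^{-u_1}}{p_U(u)}\int I_a(b)D(b,u)\,db+O(e^{-cM}).\tag{10}$$

Let $f^\sharp$ and $q^\sharp$ result from multiplying the transforms of $f$ and $q$ by $\chi^\sharp(t)=1-\bar\chi(t/M)$. Let $D^\sharp$ be formed from them as $D$ is from $f$ and $q$. The function
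$$\mathcal D=(D-D^\sharp)-(\tilde D-\tilde D^\sharp)$$
has transform $\mathcal E(t)\{1-\prod_i\chi^\sharp(t_i)\}$, which vanishes unless $\min|t_i|\le2M$.

On the region $|t_i|>T$, the integral of $|\Phi|^2$ is at most $CT^{-2s}$. To see this, bound one of the other factors by one and integrate over the remaining $n$ coordinates. By (8), $\|\mathcal D\|_{L^2}^2\le C(T^nM^{-2J}+T^{-2s})$ for $T\le1/(8\epsilon)$. Take $T$ to be a power of $M$ and enlarge the exponent in (8). For any prescribed $J$, we obtain
$$\int\sup_{|a|\le A}\Big|\int I_a(b)\mathcal D(b,u)\,db\Big|^2du\le2M\|\mathcal D\|_{L^2}^2\le CM^{-2J}.\tag{11}$$

*Step 4: the high frequencies contribute little.* We first show that
$$f^\sharp=r_2g+e_2,\qquad q^\sharp=e^xr_1g+e_1,\qquad\|r_i\sqrt g\|_{L^2}\le CM^{-s},\qquad\|e_i\|_{L^2}\le CM^{-J}.\tag{12}$$
Write $f=\zeta h$ with $\zeta=g^{3/4}$ and $h=g^{1/4}r$, so that $\|h\|_s\le C$. In the identity
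$$\widehat{f^\sharp}(t)=\frac1{2\pi}\int\chi^\sharp(t)\hat\zeta(t-t')\hat h(t')\,dt',$$
expand $\chi^\sharp(t)$ about $t'$ with remainder $O(M^{-J}|t-t'|^J)$. This gives
$$f^\sharp=\sum_{j<J}\frac{(-\mathrm i)^j}{j!}\zeta^{(j)}h_j+e_2,\qquad\hat h_j=(\chi^\sharp)^{(j)}\hat h,$$
and Young's inequality bounds $e_2$ as required. Each $\hat h_j$ vanishes on $[-M,M]$, so $\|h_j\|_{L^2}\le CM^{-s}$. Also $|\zeta^{(j)}|\le C\sqrt g$. This proves (12) for $f^\sharp$. For $q^\sharp$, repeat the argument with $\zeta=e^xg^{3/4}/\mathsf E_f[Z]$.

Next put $Q_a(v)=\int I_a(b)f^\sharp(b+v)\,db$, so that
$$\int I_a(b)D^\sharp(b,u)\,db=\int Q_a(v)\,q^\sharp(u_1+v)\prod_{i=2}^nf^\sharp(u_i+v)\,dv.$$
Since $I_a$ has total variation two,
$$|\hat Q_a(t)|\le\Omega_0(t)=2|\varphi(t)|\,|t|^{-1}1\{|t|\ge M\},\qquad\|\Omega_0\|_{L^2}\le CM^{-s-1}.$$

Substitute (12). By Cauchy–Schwarz in $v$, the supremum over $a$ of any term containing an $e_i$ has $L^2(du)$ norm at most $CM^{-J}$. The one remaining term, multiplied by $e^{-u_1}/p_U(u)$, equals $\mathcal T[e^vQ_a;r_1,r_2,\dots,r_2](u)$. Apply Lemma 4(b) with $\sigma=0$ and $\Omega=|\hat\gamma|*\Omega_0$. The supremum of this term over $a$ has $\|\cdot\|_U$ norm at most $CM^{-(n+1)s-1}$. The same bounds hold for $\tilde f$.

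*Step 5: conclusion.* Subtract (10) for $\tilde f$ from (10) for $f$ at $a=a_{\tilde f}(u)$. Lemma 1, (11) and Step 4 give
$$|a_f(u)-a_{\tilde f}(u)|\le C\min\Big\{1,\ \Gamma_1(u)+\frac{e^{-u_1}\Gamma_2(u)}{p_U(u)}\Big\},$$
where $\|\Gamma_1\|_U\le CM^{-(n+1)s-1}$ and $\int\Gamma_2^2\,du\le CM^{-2J}$.

Fix a small $\mu>0$. From $\min\{1,x\}^2\le x^\mu$ and Hölder's inequality,
$$\Big\|\min\Big\{1,\frac{e^{-u_1}\Gamma_2}{p_U}\Big\}\Big\|_U^2\le\Big(\int\Gamma_2^2\,du\Big)^{\mu/2}\Big(\int\big(e^{-\mu u_1}p_U^{1-\mu}\big)^{\frac2{2-\mu}}du\Big)^{1-\mu/2}\le CM^{-\mu J}.$$
The last integral is finite because $p_U(u)\le Ce^{-c|u|}$. Choose $J\ge(2(n+1)s+2)/\mu$. Lemma 1 gives $R_f(a_{\tilde f})\le CM^{-2(n+1)s-2}$, which is the asserted bound in both cases. $\square$

## Appendix D: Proof of Theorem 3

We may discard observations and assume $n=m+1$. For $y\in\mathcal Y$, put $\Psi_y(z)=\psi(y(z_1,\dots,z_m),z_n)$. Homogeneity and local boundedness give $\Psi_y(z)=\omega_y(z)\sum_iz_i^\kappa$, where $\omega_y$ is scale invariant and bounded uniformly in $y$.

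For functions $\phi_1,\dots,\phi_n$, define
$$D[\phi_1,\dots,\phi_n](d)=\int\phi_1(x)\prod_{i\ge2}\phi_i(x+d_i)\,dx.$$
Then $\mathsf E_f[\Psi_y]$ is a sum of $n$ integrals of $\omega_y$ against $D[f,\dots,e^{\kappa x}f,\dots,f]$.

If each $\phi_i$ is supported in an interval of length two, then $D$ is supported in a set of bounded volume. Plancherel's identity, as in Lemma 4(a), gives
$$\|D\|_{L^1}\le C\|D\|_{L^2}\le C[\phi_j]_s\prod_{i\ne j}\|\phi_i\|_s\quad\text{for each }j.$$
Put $h=(1+e^{\kappa x})f$. These functions satisfy the hypothesis of Lemma 3. Both $\chi_\nu f$ and $\chi_\nu e^{\kappa x}f$ equal $\chi_\nu h$ times cutoffs with uniformly bounded derivatives. Telescoping and summing over the partition of unity therefore yield
$$\sup_{y\in\mathcal Y}\big|\mathsf E_f[\Psi_y]-\mathsf E_{\tilde f}[\Psi_y]\big|\le C\sum_\nu[\chi_\nu(h-\tilde h)]_s.$$

Take $\epsilon=k^{-(4s+1)/(8s+4)}$. For each density in the subset from Lemma 3, choose an $\epsilon$-optimal rule in $\mathcal Y$. One of these rules is $C\epsilon$-optimal for $f$.

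The validation profit of a rule on one system has mean $\mathsf E[\Theta^\kappa]\,\mathsf E_f[\Psi_y]$ and second moment at most $C\,\mathsf E[\Theta^\kappa]^2$. As in Appendix B.1, medians of block averages estimate all these means within $C\epsilon\,\mathsf E[\Theta^\kappa]$, with probability at least $1-1/k$. The rule with the largest estimate is then $C\epsilon$-optimal. Off this event, its regret is bounded by a constant. $\square$

## References

Adler RL, Konheim AG (1962) A note on translation invariants. *Proceedings of the American Mathematical Society* 13:425–428.

Bandeira AS, Rigollet P, Weed J (2017) Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546.

Capitao-Miniconi J, Gassiat E, Lehéricy L (2024) Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

Carl B (1981) Entropy numbers of diagonal operators with an application to eigenvalue problems. *Journal of Approximation Theory* 32:135–150.

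Chu LY, Shanthikumar JG, Shen ZJM (2008) Solving operational statistics via a Bayesian analysis. *Operations Research Letters* 36:110–116.

Feng Q, Li L, Shanthikumar JG (2026) Transfer learning, cross learning and co-learning with operational data analytics (ODA). *Management Science*, forthcoming.

Feng Q, Shanthikumar JG (2023) The framework of parametric and nonparametric operational data analytics. *Production and Operations Management* 32(9):2685–2703.

Gowers WT (2001) A new proof of Szemerédi's theorem. *Geometric and Functional Analysis* 11:465–588.

Gupta V, Kallus N (2022) Data pooling in stochastic optimization. *Management Science* 68(3):1595–1615.

Han J, Hu M, Shen G (2023) Deep neural newsvendor. arXiv:2309.13830.

Ignatiadis N, Saha S, Sun DL, Muralidharan O (2023) Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *Journal of the American Statistical Association* 118:987–999.

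Jaming P, Kolountzakis MN (2003) Reconstruction of functions from their triple correlations. *New York Journal of Mathematics* 9:149–164.

Kotlarski I (1967) On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* 20:69–76.

Lecué G, Lerasle M (2020) Robust machine learning by median-of-means: Theory and practice. *The Annals of Statistics* 48:906–931.

Li T, Vuong Q (1998) Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis* 65:139–165.

Liyanage L, Shanthikumar JG (2005) A practical inventory control policy using operational statistics. *Operations Research Letters* 33:341–348.

Lugosi G, Mendelson S (2020) Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society* 22:925–965.

Pitman EJG (1939) The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30:391–421.

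Salem R, Zygmund A (1954) Some properties of trigonometric series whose terms have random signs. *Acta Mathematica* 91:245–301.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).
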